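\documentclass[12pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\Apot}{\mathcal A_{\rm pot}}
\newcommand{\Aev}{\mathcal A_{\rm cube}}
\newcommand{\bk}{\mathbf k}
\newcommand{\bl}{\mathbf l}
\newcommand{\ii}{\mathrm i}
\newcommand{\wt}{\widetilde}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A maximal uniqueness class of analytic state-independent costs in a mean-field game near the uniform density}
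\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ren, Soedjak, Wang and Zhai showed that two averages of the initial value function determine a local, analytic, state-independent running cost with positive derivative at the uniform density. We find how far this extends to nonlocal costs. We work on a flat torus, near the uniform density, with translation-invariant costs that are analytic on the Wiener algebra and monotone to first order. We characterize the range of the data and prove that every such cost has the same data as exactly one potential cost. Thus uniqueness holds for potential costs and fails once any other cost is added to them. Every cost, even a local one, shares its data with an infinite-dimensional family of others. The last two conclusions also hold on the cube with Neumann boundary conditions. On the torus, the whole initial value function determines the cost for long time horizons, but we construct counterexamples for all short ones, using a complex zero of the error function.
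\end{abstract}

\section{Introduction}
\label{SEC:Intro}

The subject of this note is an inverse problem for a mean-field game (MFG) with quadratic Hamiltonian. Let $T>0$ and let $\Omega=(\bbR/2\bbZ)^d$, $d\ge1$, with Lebesgue measure normalized to have total mass $1$. The value function $u$ and the population density $m$ solve
\begin{equation}\label{EQ:MFG}
\left\{\begin{array}{ll}
-\partial_t u-\Delta u+\frac12|\nabla u|^2=F[m(\cdot,t)](x), &(x,t)\in\Omega\times(0,T),\\
\partial_t m-\Delta m-\nabla\cdot(m\nabla u)=0, &(x,t)\in\Omega\times(0,T),\\
u(x,T)=0,\quad m(x,0)=m_0(x), &x\in\Omega.
\end{array}\right.
\end{equation}
With this side length, solutions that are even in each coordinate solve the Neumann problem on the unit cube $(0,1)^d$.

We take the running cost to be state-independent in the sense that
\begin{equation}\label{EQ:Phi}
F[m](x)=\Phi\big(m(x+\cdot)\big)
\end{equation}
for a scalar functional $\Phi$. A player's cost then depends on how the crowd looks from her position, but not on the position itself. The simplest examples are the local costs $f(m(x))$. Others are convolution costs and look-ahead costs such as $m(x)+\frac12m(x+h)$.

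The data are two numbers for each initial probability density:
\begin{equation}\label{EQ:Data}
\cM_F:m_0\mapsto(V,W),\qquad V:=\int_\Omega u(x,0)\,dx,\qquad W:=\int_\Omega u(x,0)m_0(x)\,dx.
\end{equation}
They were introduced by Ren, Soedjak, Wang and Zhai~\cite{RSWZ}. For the Neumann problem on a smooth bounded domain, these authors proved that $\cM_F$, known near $m_0=1$, determines a local cost among entire functions $f$ with $f'(1)>0$. Our purpose is to identify the property of local costs that makes two numbers sufficient, and to show that the resulting uniqueness class cannot be enlarged.

Uniqueness for inverse MFG problems has mostly been studied for local costs. Liu, Mou and Zhang~\cite{LMZ} recover analytic costs $f(x,m(x))$ with $f(x,0)=0$ from the map $m_0\mapsto u(\cdot,0)$, for populations of small mass. They also give non-uniqueness examples, in which the costs do not depend on $m$. Linearization at the uniform density is used in~\cite{LZ,RSWZ}. Liu, Qian and Zhang~\cite{LQZ} recover analytic local costs near a possibly non-constant stationary probability density, and they also study analytic cost functionals for a linear equation with prescribed dynamics. Nonlocal interaction kernels are reconstructed numerically in~\cite{CFLNO,DLOY}. We refer to~\cite{LLZ} for a broader account. We are not aware of an earlier range characterization or maximal uniqueness class for the data~\eqref{EQ:Data}.

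We now specify the costs. Let $X$ be the Wiener algebra of functions $g=\sum_{k\in\pi\bbZ^d}\hat g(k)e^{\ii k\cdot x}$ with $\|g\|:=\sum_k|\hat g(k)|<\infty$, and let $X_0$ be its mean-zero subspace. Put $\Gamma:=\pi\bbZ^d\setminus\{0\}$. For $\bk=(k_1,\dots,k_n)\in\Gamma^n$ we always write
\[
K:=k_1+\dots+k_n,\qquad \Lambda(\bk):=|K|^2+|k_1|^2+\dots+|k_n|^2 .
\]

\begin{definition}\label{DEF:Admissible}
A \emph{field} is a series in $g\in X_0$ of the form
\[
G[1+g]=G_0+\sum_{n\ge1}G_n[g],\qquad
G_n[g](x)=\sum_{\bk\in\Gamma^n}G_n(\bk)\,\hat g(k_1)\cdots\hat g(k_n)\,e^{\ii K\cdot x}.
\]
Here $G_0\in\bbR$, and the \emph{symbols} $G_n(\bk)$ are symmetric in $k_1,\dots,k_n$, with $G_n(-\bk)=\overline{G_n(\bk)}$ and $\|G_n\|_\infty\le C^n$ for some $C$. The field is called\\[1ex]
(i) \emph{admissible}, written $G\in\cA$, if $\Re G_1(k)\ge0$ for all $k\in\Gamma$;\\[1ex]
(ii) \emph{potential} if its derivative $DG$ with respect to $g$ satisfies $\int_\Omega h_0\,DG(h_1)=\int_\Omega h_1\,DG(h_0)$ for all $h_0,h_1\in X_0$ and all small $g$;\\[1ex]
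(iii) \emph{smoothing} if $\|G_n\|_\Lambda:=\sup\Lambda|G_n|\le C^n$ for some $C$ and all $n\ge1$.\\[1ex]
The set of admissible potential fields is denoted by $\Apot$.
\end{definition}

The series converges in $X$ for $\|g\|<1/C$. Equalities between fields, or between data maps, are always meant in some neighborhood of $m=1$. By polarization, it suffices to test them on small real trigonometric polynomials $g$.

By Cauchy's estimates, the fields are exactly the maps~\eqref{EQ:Phi} with $\Phi$ holomorphic near $1$ in $1+X_0$ and real on real functions. Condition (i) is the Lasry--Lions monotonicity condition~\cite{LL} for the linearization at $m=1$. Condition (ii) says that, modulo functions of $m$ alone, $G$ is the derivative of a scalar functional. A real-analytic local cost has the constant symbols $f^{(n)}(1)/n!$. It is always potential, and it is admissible if $f'(1)\ge0$.

The forward problem is locally well-posed in this class.

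\begin{theorem}\label{THM:Forward}
Let $F\in\cA$, and let $r\in(0,1)$ be sufficiently small. For every real $m_0\in1+X_0$ with $\|m_0-1\|\le r/2$, the system~\eqref{EQ:MFG} has exactly one real solution with
\[
u\in C^{2,1}(\Omega\times[0,T]),\qquad m-1\in C([0,T];X_0),\qquad \sup_t\|m(\cdot,t)-1\|\le r,
\]
the second equation being understood weakly. Moreover, $u(\cdot,0)=U^F[m_0]$ for a smoothing field $U^F$.
\end{theorem}

Since $r<1$, all the densities involved are probability densities, as required in~\cite{RSWZ}.

Section~\ref{SEC:Results} contains the main results. Section~\ref{SEC:Proof} proves Theorem~\ref{THM:Forward} and the results on $(V,W)$, and Section~\ref{SEC:Full} treats the whole function $u(\cdot,0)$. Section~\ref{SEC:Conclusion} lists what remains open.

\section{Limits of unique reconstruction}
\label{SEC:Results}

The averages $V$ and $W$ are themselves fields, which happen to be constant in $x$. Let $\cD$ be the set of all pairs $(V,W)$ of smoothing fields that are constant in $x$ and satisfy
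\[
V_0=W_0,\qquad (W-V)_2(k,-k)\ge0\quad\text{for all }k\in\Gamma.
\]

\begin{theorem}\label{THM:Main}
Let $d\ge1$ and $T>0$.\\[1ex]
(a) We have $\cM_F\in\cD$ for every $F\in\cA$, and $F\mapsto\cM_F$ is a bijection from $\Apot$ onto $\cD$. In particular, for every $F\in\cA$ there is exactly one $\wt F\in\Apot$ with $\cM_{\wt F}=\cM_F$. It satisfies $\wt F_1\ge\Re F_1$.\\[1ex]
(b) For every $F\in\cA$ and $N\ge1$ there is a family of distinct costs in $\cA$, indexed by an infinite-dimensional vector space, which agree with $F$ up to degree $N$ and all have the data $\cM_F$.
\end{theorem}

Part (a) extends uniqueness from local costs to all admissible potential costs. It also shows that uniqueness fails in \emph{every} class $\mathcal B$ with $\Apot\subsetneq\mathcal B\subseteq\cA$. Part (b) shows that no single cost, local or not, is determined by its data within $\cA$.

We point out three further consequences. First, strict monotonicity does not help. If $\inf\Re F_1>0$, which for a local cost is the hypothesis $f'(1)>0$ of~\cite{RSWZ}, then the costs in (a) and (b) have the same property. By~\eqref{EQ:Monotone} below, they are all strictly monotone near $m=1$.

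Second, both numbers are needed in $\Apot$. Let $(c_1,c_2)\ne(0,0)$ be real and let $H:=|\hat g(k)|^4$ for a fixed $k\in\Gamma$. If $(V,W)\in\cD$, then $(V+c_2H,W-c_1H)\in\cD$. Hence $c_1V+c_2W$ does not determine any cost within $\Apot$.

Third, $\cD$ does not depend on $T$. Data generated with one horizon are reproduced exactly, with any other horizon, by a suitable potential cost.

Next we return to the boundary conditions of~\cite{RSWZ}. Call a function \emph{even} if it is even in each coordinate. Let $\Aev$ consist of the costs in $\cA$ that commute with all coordinate reflections, two of them being identified if they agree on even densities. These are costs for the Neumann problem on $(0,1)^d$, and they include the admissible local costs. We call such a cost potential if it has a potential representative.

\begin{corollary}\label{COR:Neumann}
For the Neumann problem on $(0,1)^d$, that is, for even $m_0$ near $1$, each $F\in\Aev$ has the same data $(V,W)$ as exactly one potential element of $\Aev$. It also has the same data as an infinite-dimensional family of distinct elements of $\Aev$.
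\end{corollary}

For $d=1$ the domain is among those considered in~\cite{RSWZ}, and even extension maps a small $C^{2+\alpha}$ ball into a small ball of $X$. The corollary then contains the theorem of~\cite{RSWZ} for real costs. It also shows that the conclusion of that theorem fails, for every such cost, once nonlocal competitors are allowed.

One might expect uniqueness to be restored by measuring the whole function $u(\cdot,0)$. Whether this is so depends on the horizon.

\begin{theorem}\label{THM:Full}
Let $d\ge1$, and consider~\eqref{EQ:MFG} on the torus $\Omega$.\\[1ex]
(a) For every $T>0$ and $F\in\cA$, the single average $Z:=\int_\Omega u(x,0)m_0(x)^2\,dx$, known for $m_0$ near $1$, determines $U^F$.\\[1ex]
(b) Let $F,\wt F\in\cA$ and $U^F=U^{\wt F}$. If $T\ge4/\pi^2$, or if $F_1$ is real-valued, then $F=\wt F$.\\[1ex]
(c) There is $T_0>0$ with the following property. For each $T\in(0,T_0)$ there are $c_1,c_2\in\bbR$ such that the affine cost
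\[
F[m]=m+(c_1\cos\pi x_1+c_2\sin\pi x_1)*m
\]
has $\inf\Re F_1>0$ and belongs to a one-parameter family of distinct costs in $\cA$, all with the linear part $F_1$ and all with the same map $m_0\mapsto u(\cdot,0)$ near $m_0=1$.
\end{theorem}

Thus the failure in Theorem~\ref{THM:Main}(b) comes from the weights $1$ and $m_0$: for $T\ge4/\pi^2$ the one weight $m_0^2$ identifies every admissible cost. For short horizons, no measurement of $u(\cdot,0)$ near the uniform density can do so.

\section{Proof of Theorems~\ref{THM:Forward} and~\ref{THM:Main}}
\label{SEC:Proof}

As in~\cite{LMZ,LZ,RSWZ}, we linearize to all orders. To construct a cost from data we also need the resulting series to converge, and hence estimates that are uniform in the order and in the frequencies. We obtain them from the master equation~\cite{CDLL}. Power series solutions of Hamilton--Jacobi equations go back to Al'brekht~\cite{Al}. The Wiener algebra was used for MFG systems by Ambrose~\cite{Am}, and Fourier coordinates for the master equation by Cecchin and Delarue~\cite{CD}.

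We look for $u$ in the form $u(\cdot,t)=U(T-t)[1+g(\cdot,t)]$, where $m=1+g$. The master equation for $U(s)$, $0\le s\le T$, is
\begin{equation}\label{EQ:Master}
\partial_sU=\Delta U+DU(\Delta g)+B(U)+F,\qquad U(0)=0,
\end{equation}
where
\[
B(U):=-\tfrac12|\nabla U|^2+DU\big(\Delta U+\nabla\cdot(g\nabla U)\big).
\]
We first solve it degree by degree, as an identity between symbols. In degree zero, $U_0(s)=sF_0$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_\Lambda$ of a time-dependent symbol include a supremum over $s\in[0,T]$. A symbol is taken to be zero if one of its arguments is zero.

\subsection{First-order linearization}

In degree one, \eqref{EQ:Master} gives $U_1(s,k)=p(s;|k|^2,F_1(k))$, where $p=p(s;\lambda,q)$ solves
\begin{equation}\label{EQ:Riccati}
p'=q-\lambda p(2+p),\qquad p(0)=0.
\end{equation}
For real $q$ this is the Riccati form of the linear system solved in~\cite{RSWZ}, where the monotonicity in (ii) below is also proved.

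\begin{lemma}\label{LEM:Riccati}
Let $\lambda\ge\pi^2$ and $\Re q\ge0$. Then $p$ exists on $[0,T]$, and the following hold.\\[1ex]
(i) $\Re p(s;\lambda,q)\ge p(s;\lambda,\Re q)\ge0$, $\ |p|\le|q|/(2\lambda)$, and $|p'|\le|q|e^{-2\lambda s}$.\\[1ex]
(ii) The map $q\mapsto P:=p(T;\lambda,q)$ is an increasing bijection of $[0,\infty)$, and on this interval $(1-e^{-2T})q\le\lambda P(2+P)$.
\end{lemma}

\begin{proof}
For real $q\ge0$ the solution stays between $0$ and the nonnegative root of $\lambda p(2+p)=q$. For complex $q$, the function $\xi=\Re p$ satisfies $\xi'=\Re q-\lambda\xi(2+\xi)+\lambda(\Im p)^2$. The first inequality of (i) follows by comparison, as long as $p$ exists. The identities
\[
p(s)=q\int_0^s e^{-\lambda\int_\tau^s(2+p)}\,d\tau,\qquad p'(s)=q\,e^{-2\lambda\int_0^s(1+p)}
\]
then give the other two inequalities and exclude blow-up.

The inequality in (ii) follows from $\lambda P(2+P)=q-p'(T)$. Set
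\[
Y(s;\lambda,q):=\exp\Big(-\lambda\int_s^T(1+p)\Big).
\]
Subtracting two copies of~\eqref{EQ:Riccati} and integrating gives
\begin{equation}\label{EQ:Difference}
p(T;\lambda,q)-p(T;\lambda,\wt q)=(q-\wt q)\int_0^TY(s;\lambda,q)\,Y(s;\lambda,\wt q)\,ds .
\end{equation}
For real $q,\wt q$ the integral is positive, so $P$ is strictly increasing. It is continuous, vanishes at $q=0$, and is unbounded by the inequality in (ii).
\end{proof}

\subsection{Higher-order linearization}

Let $n\ge2$. Put $\gamma(s,k):=|k|^2(1+U_1(s,k))$, so that $\gamma(s,0)=0$, and
\[
A(s,\bk):=\gamma(s,K)+\sum_{j=1}^n\gamma(s,k_j).
\]
The only terms of degree $n$ in $B(U)$ that involve $U_n$ are $DU_n(\Delta U_1)$ and $DU_1(\Delta U_n)$. Hence~\eqref{EQ:Master} in degree $n$ reads
\begin{equation}\label{EQ:Ordn}
\partial_sU_n+A\,U_n=F_n+R_n,\qquad U_n(0,\bk)=0,
\end{equation}
where $R_n(s,\bk)$ is the symbol of degree $n$ of $B(U_1+\dots+U_{n-1})$. With $Q:=\|F_1\|_\infty$, Lemma~\ref{LEM:Riccati} gives
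\begin{equation}\label{EQ:A}
\Lambda\le\Re A\le|A|\le(1+Q)\Lambda,\qquad|\partial_sA|\le Q\Lambda .
\end{equation}
By Duhamel's formula,
\begin{equation}\label{EQ:Un}
\|U_n\|_\Lambda\le\|F_n\|_\infty+\|R_n\|_\infty .
\end{equation}
We also have $\|U_1\|_\Lambda\le Q$. The key estimate is the following one, whose constants do not depend on $n$.

\begin{lemma}\label{LEM:R}
Let $x_j:=\|U_j\|_\Lambda$. Then
\[
\|R_n\|_\infty\le6\sum_{\substack{a+b=n\\a,b\ge1}}x_ax_b+\sum_{\substack{a+b=n+1\\a,b\ge2}}x_ax_b .
\]
\end{lemma}

\begin{proof}
Let $\bk\in\Gamma^a$ and $\bl\in\Gamma^b$ have sums $K$ and $L$. The symbol $R_n$ is the symmetrization of the sum of the following terms:
\begin{align*}
&\tfrac12(K\cdot L)\,U_a(\bk)U_b(\bl), &&a+b=n,\\
&-a\,U_a(k_1,\dots,k_{a-1},L)\,|L|^2U_b(\bl), &&a+b=n+1,\ \ a,b\ge2,\\
&-\sum_{j=1}^aU_a(k_1,\dots,k_j+L,\dots,k_a)\,\big((k_j+L)\cdot L\big)\,U_b(\bl), &&a+b=n.
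\end{align*}
Symmetrization does not increase the supremum norm. Nonzero frequencies have length at least $1$, so $|K|\le|K|^2\le\Lambda$ and $a\le\Lambda$ on $\Gamma^a$. Each of the first two terms is therefore bounded by $x_ax_b$.

The third term vanishes if $L=0$. Otherwise it is bounded by
\[
\frac{x_ax_b}{|L|}\sum_{j:\,k_j+L\ne0}\frac{|k_j+L|}{|k_j+L|^2+\sum_{i\ne j}|k_i|^2}.
\]
Let $S:=\sum_i|k_i|^2$, and choose an index $j_*$ that maximizes $|k_j|$. The summand with $j=j_*$ is at most $1$. For $j\ne j_*$ we have $|k_j|^2\le S/2$, so the denominator is at least $S/2$. The sum is thus at most
\[
1+\frac2S\sum_{j=1}^a\big(|k_j|+|L|\big)\le3+2|L|\le5|L| .
\]
Hence the third term is bounded by $5x_ax_b$.
\end{proof}

Convergence will follow from Cauchy's method of majorants.

\begin{lemma}\label{LEM:Majorant}
Let $x_1,x_2,\dots$ be nonnegative numbers such that, for some $C>0$ and all $n\ge2$,
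\[
x_n\le C^n+C\sum_{\substack{a+b=n\\a,b\ge1}}x_ax_b+C\sum_{\substack{a+b=n+1\\a,b\ge2}}x_ax_b .
\]
Then $x_n\le C_1^n$ for some $C_1$ and all $n\ge1$.
\end{lemma}

\begin{proof}
By the implicit function theorem, the equation
\[
\xi=\frac{C^2z}{1-Cz}+Cz(x_1+\xi)^2+C\xi^2
\]
has a holomorphic solution $\xi(z)=\sum_{n\ge2}\xi_nz^{n-1}$ near $z=0$. With $\xi_1:=x_1$, its coefficients satisfy the stated recursion with equality. By induction $x_n\le\xi_n$.
\end{proof}

\subsection{The forward problem}

\begin{proof}[Proof of Theorem~\ref{THM:Forward}]
By~\eqref{EQ:Un} and the last two lemmas, $\|U_n\|_\Lambda\le C^n$. By~\eqref{EQ:Ordn} and~\eqref{EQ:A}, also $\|\partial_sU_n\|_\infty\le C^n$ for a larger $C$. Hence the series for $U$, $\nabla U$ and $\nabla^2U$ converge in $X$ on a ball of $X_0$, uniformly in $s$. They are continuous in $(s,g)$ by dominated convergence.

With $U=U(T-t)[1+g]$, consider the equation $\partial_tg=\Delta g+\Delta U+\nabla\cdot(g\nabla U)$ with $g(\cdot,0)=m_0-1$. In Fourier variables it is
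\[
\partial_t\hat g(k)=-\gamma(T-t,k)\hat g(k)+\ii k\cdot\hat J(k),\qquad J:=\sum_{n\ge2}\nabla U_n[g]+g\nabla U .
\]
The map $g\mapsto J\in X^d$ vanishes at $0$ and has Lipschitz constant $O(r)$ on $\{\|g\|\le r\}$. We have $\Re\gamma\ge|k|^2$ and $|k|e^{-|k|^2t}\le t^{-1/2}$. So for small $r$ the Duhamel map is a contraction of the real ball of radius $r$ in $C([0,T];X_0)$ into itself. Let $g$ be its fixed point, and set $m:=1+g$ and $u(\cdot,t):=U(T-t)[m(\cdot,t)]$.

The sum $\sum_k|k|^{-2}|\partial_t\hat g(k)|$ is bounded in $t$, and $|k_j|^2|U_n(s,\bk)|\le C^n$. The termwise time derivative of the series for $u$ therefore converges absolutely, with a bound independent of $t$. By~\eqref{EQ:Master} its sum is the continuous function $-\Delta u+\frac12|\nabla u|^2-F[m]$. Integrating in $t$ shows that $u\in C^{2,1}$ and that $(u,m)$ solves~\eqref{EQ:MFG}. We put $U^F:=U(T)$.

Uniqueness follows by the argument of~\cite{LL}. Let $(\wt u,\wt m)$ be another solution in the stated class, and put $v:=u-\wt u$ and $w:=m-\wt m$. Young's inequality for $\ell^1*\ell^2$, applied to the terms of degree at least two, gives
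\begin{equation}\label{EQ:Monotone}
\int_\Omega(F[m]-F[\wt m])\,w\,dx\ge(\inf\Re F_1-Cr)\int_\Omega w^2\,dx .
\end{equation}
The function $w$ solves $\partial_tw-\Delta w=\nabla\cdot(w\nabla u+\wt m\nabla v)$ with $w(\cdot,0)=0$. Testing this equation with $v$ yields
\[
\int_0^T\!\!\int_\Omega(F[m]-F[\wt m])\,w+\tfrac12(m+\wt m)|\nabla v|^2\,dx\,dt=0 .
\]
Hence $(1-r)\|\nabla v\|_2^2\le Cr\|w\|_2^2$, with norms in $L^2(\Omega\times(0,T))$. Solving the equation for $w$ mode by mode gives $\pi\|w\|_2\le\|w\nabla u+\wt m\nabla v\|_2$. For small $r$ we have $|\nabla u|\le1$ and $\wt m\le2$, so $\|w\|_2\le\|\nabla v\|_2$. It follows that $w=0$ and $\nabla v=0$. The first equation of~\eqref{EQ:MFG} then gives $v=0$.
\end{proof}

\subsection{Prescribing the initial value function}

For $n\ge2$, equation~\eqref{EQ:Ordn} gives
\begin{equation}\label{EQ:Final}
U^F_n(\bk)=I(\bk)F_n(\bk)+\int_0^TE(s,\bk)R_n(s,\bk)\,ds,
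\end{equation}
where
\[
E(s,\bk):=\exp\Big(-\int_s^TA(\tau,\bk)\,d\tau\Big),\qquad I(\bk):=\int_0^TE(s,\bk)\,ds .
\]
The functions $E$ and $I$ depend only on $F_1$ and $T$, while $R_n$ involves only $F_1,\dots,F_{n-1}$. We call $\bk\in\Gamma^n$, $n\ge2$, a \emph{resonance} of length $n$ if $I(\bk)=0$.

\begin{lemma}\label{LEM:Divisor}
A cost $F\in\cA$ has finitely many resonances, and none if $F_1$ is real-valued. There is $c>0$ such that $|I(\bk)|\ge c/\Lambda(\bk)$ for all non-resonant $\bk$ of all lengths.
\end{lemma}

\begin{proof}
If $F_1$ is real-valued, then $E>0$. In general $\partial_sE=AE$, so integration by parts gives
\[
I=\frac1{A(T)}-\frac{E(0)}{A(0)}+\int_0^TE\,\frac{\partial_sA}{A^2}\,ds .
\]
By~\eqref{EQ:A} and $|E(s)|\le e^{-\Lambda(T-s)}$, we obtain $\Lambda|I|\ge(1+Q)^{-1}-e^{-\Lambda T}-Q/\Lambda$. This is bounded away from zero when $\Lambda$ is large. Since $\Lambda\ge n$, only finitely many tuples, of all lengths together, have $\Lambda$ below a given bound.
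\end{proof}

\begin{proposition}\label{PROP:Realize}
Let $N\ge1$, and let $F\in\cA$ have no resonance of length greater than $N$. Let $U^*$ be a smoothing field that agrees with $U^F$ up to degree $N$. Then exactly one $\wt F\in\cA$ agrees with $F$ up to degree $N$ and satisfies $U^{\wt F}=U^*$.
\end{proposition}

\begin{proof}
We mark the quantities belonging to $\wt F$ with a tilde. For $n>N$, equation~\eqref{EQ:Final} forces
\[
\wt F_n=\frac1I\Big(U_n^*-\int_0^TE\,\wt R_n\,ds\Big).
\]
Together with~\eqref{EQ:Ordn}, this defines $\wt F_n$ and $\wt U_n$ recursively and proves uniqueness. The recursion preserves the symmetry and conjugation conditions on symbols. By Lemma~\ref{LEM:Divisor} and $\int_0^T|E|\,ds\le1/\Lambda$,
\begin{equation}\label{EQ:Fn}
\|\wt F_n\|_\infty\le c^{-1}\big(\|U_n^*\|_\Lambda+\|\wt R_n\|_\infty\big).
\end{equation}
By~\eqref{EQ:Un} and Lemma~\ref{LEM:R}, the numbers $\|\wt U_n\|_\Lambda$ then satisfy the hypothesis of Lemma~\ref{LEM:Majorant}, so they grow at most geometrically. The same holds for $\|\wt R_n\|_\infty$, and by~\eqref{EQ:Fn} for $\|\wt F_n\|_\infty$. Thus $\wt F\in\cA$, and $U^{\wt F}=U^*$ by construction.
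\end{proof}

\subsection{The two averages}

We first describe what the averages retain of a field.

\begin{lemma}\label{LEM:Averages}
For a smoothing field $G$, put $V:=\int_\Omega G[m]\,dx$ and $W:=\int_\Omega mG[m]\,dx$. Then $V$ and $W$ are smoothing fields, constant in $x$, with $V_0=W_0$. Every such pair comes from exactly one smoothing potential field.
\end{lemma}

\begin{proof}
We have $V_0=W_0=G_0$. A field is constant in $x$ exactly when its symbols vanish on tuples with nonzero sum, and in particular it has no linear term. On tuples with sum zero,
\begin{align}
V_n(k_1,\dots,k_n)&=G_n(k_1,\dots,k_n),\label{EQ:V}\\
(W-V)_{n+1}(k_0,\dots,k_n)&=\frac1{n+1}\sum_{j=0}^nG_n\big((k_i)_{i\ne j}\big).\label{EQ:W}
\end{align}
All tuples in~\eqref{EQ:W} have the same weight $\Lambda=\sum_{j=0}^n|k_j|^2$, so $V$ and $W$ are smoothing. Next,
\[
\int_\Omega h_0\,DG_n(h_1)\,dx=n\sum_{k_0+\dots+k_n=0}G_n(k_1,\dots,k_n)\,\hat h_0(k_0)\hat h_1(k_1)\hat g(k_2)\cdots\hat g(k_n).
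\]
Hence $G$ is potential if and only if the $n+1$ summands in~\eqref{EQ:W} are always equal. Given $(V,W)$, the unique potential field with these averages therefore has $G_n(\bk)=V_n(\bk)$ if $K=0$ and $G_n(\bk)=(W-V)_{n+1}(-K,\bk)$ if $K\ne0$. This field is smoothing.
\end{proof}

It is well known that the value function of a potential game is a derivative with respect to $m$; see~\cite{CDLL}. We also need a converse.

\begin{lemma}\label{LEM:Potential}
Let $F\in\cA$ have real-valued $F_1$. Then $F$ is potential if and only if $U^F$ is potential.
\end{lemma}

\begin{proof}
For a symbol of degree one, being real, being even in $k$ and being potential are equivalent. So $F_1$ and $U_1(s)$ are potential.

Suppose that $G:=U_1(s)+\dots+U_{n-1}(s)$ is potential for every $s$. On mean-zero trigonometric polynomials define $\mathcal K(g):=\frac12\int_\Omega(1+g)|\nabla G|^2\,dx$. By the symmetry of $DG$,
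\[
D\mathcal K(h)=\frac12\int_\Omega h|\nabla G|^2\,dx-\int_\Omega\nabla\cdot\big((1+g)\nabla G\big)\,DG(h)\,dx=-\int_\Omega h\,B(G)\,dx .
\]
Since $D^2\mathcal K$ is symmetric, $R_n(s)$ is potential. With $k_0:=-K$ we have $A=\sum_{j=0}^n\gamma(s,k_j)$, which is symmetric in $k_0,\dots,k_n$. Multiplication by $\exp(-\int A)$, $I$ or $1/I$ therefore preserves potential symbols. By~\eqref{EQ:Final}, $F_n$ is potential if and only if $U_n^F$ is. In that case $U_n(s)$ is potential for all $s$, by~\eqref{EQ:Ordn}. Both implications follow by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Main}]
(a) Let $F\in\cA$. By~\eqref{EQ:W} and Lemma~\ref{LEM:Riccati}(i),
\begin{equation}\label{EQ:W2}
(W-V)_2(k,-k)=\Re U_1^F(k)\ge p(T;|k|^2,\Re F_1(k))\ge0 .
\end{equation}
Together with Lemma~\ref{LEM:Averages}, this gives $\cM_F\in\cD$.

Now let $(V,W)\in\cD$, and let $U^*$ be the smoothing potential field with these averages. By Lemmas~\ref{LEM:Averages} and~\ref{LEM:Potential}, a cost $\wt F\in\cA$ is potential and has the data $(V,W)$ if and only if $\wt F_1$ is real-valued and $U^{\wt F}=U^*$. In degree zero this means $\wt F_0=V_0/T$. In degree one, $U_1^*(k)=(W-V)_2(k,-k)$ is nonnegative, even and $O(|k|^{-2})$. By Lemma~\ref{LEM:Riccati}(ii), there is exactly one $\wt F_1\ge0$ with $p(T;|k|^2,\wt F_1(k))=U_1^*(k)$, and it is even and bounded.

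The affine cost $\wt F_0+\wt F_1$ has no resonances. Proposition~\ref{PROP:Realize} with $N=1$ extends it in exactly one way to a cost with $U^{\wt F}=U^*$. This proves bijectivity. The inequality $\wt F_1\ge\Re F_1$ follows from~\eqref{EQ:W2} and Lemma~\ref{LEM:Riccati}(ii).

(b) By Lemma~\ref{LEM:Divisor} we may increase $N$ so that no resonance of $F$ is longer than $N$. Let $\kappa:=(\pi,0,\dots,0)$. Let $\Pi_jg$ be the part of $g$ with frequencies $\pm j\kappa$, and let $e_j:=\int_\Omega(\Pi_jg)^2\,dx$. For $j\ge2$ define
\begin{equation}\label{EQ:Gj}
G^j[1+g]:=e_1^N\big(e_j\,\Pi_1g-e_1\,\Pi_jg\big).
\end{equation}
This is a homogeneous field of degree $2N+3$. Its symbol has finite support, so it is smoothing. Both of its averages vanish, because $\int_\Omega G^j=0$ and $\int_\Omega gG^j=e_1^N(e_je_1-e_1e_j)=0$. At $g=\varepsilon(\cos\pi x_1+\cos j\pi x_1)$, $\varepsilon\ne0$, only $G^j$ is nonzero, so these fields are linearly independent.

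For each $G$ in their real span, Proposition~\ref{PROP:Realize} gives a cost $\wt F$ that agrees with $F$ up to degree $N$ and has $U^{\wt F}=U^F+G$. Then $\cM_{\wt F}=\cM_F$, and different fields $G$ give different costs.
\end{proof}

\subsection{Neumann boundary conditions}

\begin{proof}[Proof of Corollary~\ref{COR:Neumann}]
Let $F$ commute with the reflections. By the uniqueness in Theorem~\ref{THM:Forward}, an even $m_0$ gives an even solution, which depends only on the values of $F$ on even densities. The potential cost with the data $\cM_F$ is unique, so it also commutes with the reflections. The fields~\eqref{EQ:Gj} commute with them too, and so do the costs built from these fields, by the uniqueness in Proposition~\ref{PROP:Realize}. These costs are distinct in $\Aev$, because the $G^j$ are linearly independent on even densities.

It remains to prove uniqueness. Let $F,\wt F\in\Apot$ commute with the reflections and have the same data on even densities. The field $G:=U^F-U^{\wt F}$ is potential, $G_0=0$, and $\int_\Omega G_n[g]=\int_\Omega gG_n[g]=0$ for even $g$. Differentiating the second identity in an even direction $h\in X_0$ gives $(n+1)\int_\Omega hG_n[g]=0$. Since $G_n[g]$ is even, it vanishes. In particular $F_0=\wt F_0$ and, by Lemma~\ref{LEM:Riccati}(ii), $F_1=\wt F_1$.

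Call a symbol \emph{null} if the corresponding homogeneous term vanishes on even $g$. A function $g$ is even exactly when $\hat g$ is constant on the orbits of the reflection group. So a symbol is null exactly when its sum over each set
\[
\{\bk\in O_1\times\dots\times O_n:\ K=k\},\qquad O_1,\dots,O_n\text{ orbits},\quad k\in\pi\bbZ^d,
\]
is zero. The function $A(s,\cdot)$ is constant on each such set. Multiplication by $\exp(-\int A)$ or $1/I$ therefore preserves null symbols.

Suppose that $U_j(s)-\wt U_j(s)$ is null for all $j<n$ and all $s$. Then $R_n-\wt R_n$ is null, because at even $g$ the operator $B$ differentiates only in even directions. Since $G_n$ is null, \eqref{EQ:Final} shows that $F_n-\wt F_n$ is null. By~\eqref{EQ:Ordn}, so is $U_n(s)-\wt U_n(s)$. By induction $F=\wt F$ on even densities.
\end{proof}

\section{Proof of Theorem~\ref{THM:Full}}
\label{SEC:Full}

\subsection{A quadratic weight}

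We prove part (a). With $m_0=1+g$,
\[
Z=2W-V+\int_\Omega g^2\,U^F[1+g]\,dx,
\]
so $Z_0=U_0^F$. Fix $\bk\in\Gamma^n$, $n\ge1$, and evaluate $Z_{n+2}$ at $(\bk,l,-K-l)$ with $l\in\Gamma$ and $|l|\to\infty$. The contributions of $V$ and $W$ tend to zero, since these fields are smoothing. The integral contributes the average of $U_n^F$ over the $\binom{n+2}2$ ways of deleting two entries of the tuple. Each of these terms tends to zero unless the last two entries are the deleted ones. Therefore
\[
U_n^F(\bk)=\binom{n+2}{2}\lim_{|l|\to\infty}Z_{n+2}(\bk,l,-K-l).
\]

\subsection{A criterion for uniqueness}

By~\eqref{EQ:Riccati}, the function $y(s):=\exp\big(\lambda\int_0^s(1+p)\big)$ solves $y''=\mu^2y$, $y(0)=1$, $y'(0)=\lambda$, where $\mu^2:=\lambda(\lambda+q)$. Hence
\begin{equation}\label{EQ:Y}
y(s)=\cosh\mu s+\frac\lambda\mu\sinh\mu s,\qquad Y(s;\lambda,q)=\frac{y(s)}{y(T)} .
\end{equation}
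The function $E(s,\bk)$ is the product of the factors $Y(s;|k|^2,F_1(k))$ over $k=k_1,\dots,k_n,K$, the last factor being omitted if $K=0$.

\begin{proposition}\label{PROP:Criterion}
Let $F\in\cA$. If $F$ has no resonance, then $U^F$ determines $F$ within $\cA$. Otherwise $F$ belongs to a one-parameter family of distinct costs in $\cA$ that share $F_1$ and $U^F$.
\end{proposition}

\begin{proof}
We first show that $q\mapsto p(T;\lambda,q)$ is injective on $\{\Re q\ge0\}$. Let $(\psi_j)$ be a real orthonormal basis of $L^2(0,T)$ with
\[
-\psi_j''=\beta_j\psi_j,\qquad\psi_j'(0)=\lambda\psi_j(0),\qquad\psi_j(T)=0 .
\]
Then $\beta_j>0$ and $\psi_j'(T)\ne0$. Green's formula gives $\int_0^TY\psi_j\,ds=-\psi_j'(T)/(\mu^2+\beta_j)$. So the integral in~\eqref{EQ:Difference} equals
\[
\sum_j\frac{\psi_j'(T)^2}{(\mu^2+\beta_j)(\wt\mu^2+\beta_j)},\qquad\wt\mu^2:=\lambda(\lambda+\wt q).
\]
The argument of $\mu^2+\beta_j$ lies between $0$ and $\arg\mu^2\in(-\pi/2,\pi/2)$, and likewise for $\wt\mu$. All terms are thus nonzero and lie in one closed sector of opening less than $\pi$. Their sum is not zero, which proves injectivity.

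Consequently $U^F=U^{\wt F}$ implies $F_0=\wt F_0$ and $F_1=\wt F_1$. If there is no resonance, Proposition~\ref{PROP:Realize} with $N=1$ gives $F=\wt F$.

Suppose that there are resonances. By Lemma~\ref{LEM:Divisor} they have a largest length $N$. Let $\chi$ be the indicator function of the resonances of length $N$. It is symmetric, and it is even because $I(-\bk)=\overline{I(\bk)}$. For $\varepsilon\in\bbR$, let $F^\varepsilon\in\cA$ be obtained from $F$ by replacing $F_N$ with $F_N+\varepsilon\chi$. Since $I\chi=0$, equation~\eqref{EQ:Final} shows that $U^{F^\varepsilon}$ agrees with $U^F$ up to degree $N$. Apply Proposition~\ref{PROP:Realize} to $F^\varepsilon$ with $U^*=U^F$. The resulting costs are distinct in degree $N$, and $\varepsilon=0$ gives $F$.
\end{proof}

By Lemma~\ref{LEM:Divisor}, this proves part (b) when $F_1$ is real-valued.

\subsection{Long horizons}

We complete part (b) by showing that there are no resonances if $T\ge4/\pi^2$. Choose $\mu$ in~\eqref{EQ:Y} with $\nu:=\Re\mu>0$. Since $\Re\mu^2\ge\lambda^2$, we have $\nu\ge\lambda$, $\nu T\ge4$ and $|\mu|\le\sqrt2\,\nu$. The number $\rho:=(\mu-\lambda)/(\mu+\lambda)$ satisfies $|\rho|<1$, and
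\[
Y(T-t)=e^{-\mu t}\big(1+\eta(t)\big),\qquad\eta(t):=\frac{\rho\,(e^{2\mu t}-1)}{e^{2\mu T}+\rho}.
\]
We have $|e^{2\mu t}-1|\le(|\mu|/\nu)(e^{2\nu t}-1)$. By convexity of the exponential, for $0\le t\le T$,
\[
|\eta(t)|\le\sqrt2\,\frac{e^{2\nu t}-1}{e^{2\nu T}-1}\le\sqrt2\,\frac tT\le\theta\nu t,\qquad\theta:=\frac{\sqrt2}4 .
\]
Let $M$ be the sum of the exponents $\mu$ of all the factors of $E(\cdot,\bk)$, and let $\sigma:=\Re M$. Then $|M|\le\sqrt2\,\sigma$, $\sigma T\ge4$, and
\[
\big|E(T-t,\bk)-e^{-Mt}\big|\le e^{-\sigma t}\big(e^{\theta\sigma t}-1\big).
\]
Integrating in $t$, we obtain
\[
\sigma|I(\bk)|\ge\sigma\,\frac{|1-e^{-MT}|}{|M|}-\frac\theta{1-\theta}\ge\frac{1-e^{-4}}{\sqrt2}-\frac\theta{1-\theta}>0.69-0.55>0 .
\]

\subsection{Short horizons}

For part (c) we construct a resonance. Consider the entire function
\[
\mathcal E(w):=\int_0^1e^{w\tau^2}\,d\tau=\frac{\sqrt\pi\,\operatorname{erf}(\sqrt{-w})}{2\sqrt{-w}} .
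\]
The following fact is classical. We include a proof, which uses an argument of P\'olya~\cite{Po}.

\begin{lemma}\label{LEM:Erf}
The function $\mathcal E$ has a zero with $\Re w>0$.
\end{lemma}

\begin{proof}
The function $\mathcal E$ has exponential type and $\mathcal E(0)=1$. If it had no zeros, Hadamard's theorem would give $\mathcal E(w)=e^{aw}$. This contradicts $\mathcal E'(0)=1/3$ and $\mathcal E''(0)=1/5$. So $\mathcal E$ has a zero, and the zero is not real. If $\Re w\le0$ and $\Im w\ne0$, then
\[
\Im\mathcal E(w)=\frac12\int_0^1t^{-1/2}e^{t\Re w}\sin(t\Im w)\,dt\ne0 .
\]
Indeed, the weight is positive and strictly decreasing. Splitting the integral at the zeros of the sine gives an alternating sum whose terms strictly decrease in absolute value.
\end{proof}

As $n\to\infty$, the entire functions
\[
\mathcal E_n(w):=\int_0^1\cosh^n\big(\tau\sqrt{2w/n}\big)\,d\tau
\]
converge to $\mathcal E$ locally uniformly. By Hurwitz's theorem we may fix $n\ge2$ such that $\mathcal E_n$ has a zero with positive real part.

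Recall that $\kappa=(\pi,0,\dots,0)$. For $\Re w>0$, consider the affine cost with $F_0=1$ and
\[
F_1(\kappa)=\overline{F_1(-\kappa)}=\frac{2w}{n\pi^2T^2},\qquad F_1(k)=1\quad\text{for }k\ne\pm\kappa .
\]
It has the form stated in (c), with $F_1(\kappa)=1+(c_1-\ii c_2)/2$, and $\inf\Re F_1>0$. Take $\bk=(\kappa,\dots,\kappa)\in\Gamma^n$, so that $K=n\kappa$. By~\eqref{EQ:Y} and the substitution $s=T\tau$, the number $I(\bk)$ is a nonzero multiple of
\[
\mathcal E_{n,T}(w):=\int_0^1\Big(\cosh\zeta\tau+\pi^2T\,\frac{\sinh\zeta\tau}\zeta\Big)^ny_*(T\tau)\,d\tau,\qquad\zeta^2:=\pi^4T^2+\frac{2w}n .
\]
Here $y_*$ is the function $y$ for $(\lambda,q)=(n^2\pi^2,1)$. It does not depend on $w$ or $T$, and $y_*(0)=1$.

The functions $\mathcal E_{n,T}$ are entire in $w$ and converge to $\mathcal E_n$ locally uniformly as $T\to0$. Since $\mathcal E_n(0)=1$, Hurwitz's theorem applies again. It gives $T_0>0$ such that $\mathcal E_{n,T}$ has a zero with $\Re w>0$ for every $T\in(0,T_0)$. For this $w$ the tuple $\bk$ is a resonance, and Proposition~\ref{PROP:Criterion} gives part (c). \hfill$\square$

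\section{Concluding remarks}
\label{SEC:Conclusion}

Two averages suffice for local costs because these costs are potential. Among analytic translation-invariant costs that are monotone to first order, the potential ones already realize every possible data map near the uniform density, each exactly once. This is why their class cannot be enlarged.

Maximality is meant with respect to inclusion. It does not exclude uniqueness in other classes, which contain some non-potential costs and omit some potential ones. Our examples have identical data in a neighborhood of the uniform density, which is the regime of~\cite{RSWZ}. We do not know whether they can be made to agree on all probability densities.

Two further questions remain. The convergence proof uses the Fourier basis, so it does not cover general smooth domains in dimension $d\ge2$. The constant $4/\pi^2$ is not claimed to be optimal. By Proposition~\ref{PROP:Criterion}, finding the exact set of horizons for which $u(\cdot,0)$ determines every admissible cost amounts to locating the zeros of the explicit integrals $I(\bk)$.

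\end{document}
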